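\documentclass[nonacm, screen]{acmart}
\usepackage{amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\eps}{\varepsilon}
\newcommand{\hi}{\lambda_{\mathrm{high}}}
\newcommand{\EE}{\mathbb{E}}

\begin{document}
\title{Balanced allocation with piggybacked counts: polynomial backlogs and lasting bursts in heavy traffic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We analyze $d$-way balanced allocation for a scheduler that never probes. It learns the depth of a queue only when it sends a job there, and it places each job by comparing $d$ of these stored counts. Diwan, Raghavan and Upfal name this mechanism as a source of stale information in production systems. We treat one scheduler, Poisson arrivals and $n$ exponential servers at load $1-\eps$, where $d\ge2$ is fixed, $\eps$ is small and fixed, and $n\to\infty$. The average queue depth is of order $\log(1/\eps)$ with exact counts and of order $1/\eps$ under random assignment. With piggybacked counts we prove the following.
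\begin{enumerate}
\item \textbf{Bursts}: For $d\ge3$, a sufficiently large burst leaves the average depth at $\Theta(\eps^{-(d-1)})$. It stays there for any length of time that is subexponential in $n$.
\item \textbf{Steady state}: The average depth lies between the orders $\eps^{-d(d-1)/(2d-1)}$ (less a logarithmic factor when $d=2$) and $\eps^{-(d-1)}$. Three or more choices are therefore worse than one. The mean-field limit has equilibria across this whole range, up to logarithmic factors. The tail is still doubly exponential, with base $2-1/d$ in place of $d$.
\item \textbf{Exploration}: Sending any fixed fraction $p\in(0,1)$ of the jobs to random servers restores average depth $\Theta(\log(1/\eps))$. During and after a burst, the average depth is then within $O(\log(1/\eps))$ of the best possible.
\end{enumerate}
\end{abstract}
\maketitle

\section{Introduction}

A scheduler that runs $d$-way balanced allocation has to know the depths of $d$ queues for every job. When the servers are far away, asking them is too slow. Diwan, Raghavan and Upfal~\cite[Section~6]{DRU} describe a cheaper arrangement: the scheduler obtains a server's count when it sends that server a request, and reuses the count in later decisions. We call these \emph{piggybacked counts}. Their paper asks whether balanced allocation remains robust under bursts and imperfect information. It studies two models of such information, a fixed delay (\emph{lag}) and a bounded comparison error (\emph{fuzz}), and finds encouraging answers.

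Piggybacked counts differ from both models, because the scheduler's decisions determine which counts become stale. A server that reports a high count is rarely chosen, so its count is rarely corrected, and it can run out of work while it still appears to be among the busiest. The ages of the counts have a power-law tail. We determine what this does to a large system near capacity. The scheduler keeps the double exponential tail that is usually taken as the mark of successful balancing. Yet for $d\ge3$ it does polynomially worse than Random, which picks one server uniformly, and it does not recover from a large burst.

Section~\ref{sec:framework} defines the model and its mean-field limit. All results concern a single scheduler, Poisson arrivals, exponential service and ambient load $1-\eps$, with $\eps$ sufficiently small and $n\to\infty$.

\paragraph{\bf Baseline:} Section~\ref{sec:baseline} bounds the spread of the depths around their average at every instant. The usual route to such estimates is convergence to a unique fixed point, and here there is no unique fixed point. We compare the depths with a moving profile instead.

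\paragraph{\bf Failing to recover from bursts:} Section~\ref{sec:bursts} shows that for $d\ge3$ the stored counts act as a ratchet. The queues can shorten only if the high counts are replaced. The last of these counts take so long to replace that the capacity lost meanwhile pushes the queues back up. A backlog per server between $1/\eps$ and a small multiple of $\eps^{-(d-1)}$ is retained almost in full, and a larger one drains only to order $\eps^{-(d-1)}$. This lasts for any subexponential time (Theorem~\ref{thm:burst}). Each further choice thus costs a factor of order $1/\eps$.

\paragraph{\bf The steady state:} Section~\ref{sec:steady} shows that the depth is polynomial in $1/\eps$ even without bursts, for every $d\ge2$. The exponent is at most $d-1$ and at least
\[
\alpha=\frac{d(d-1)}{2d-1},
\]
which equals $2/3$, $6/5$ and $12/7$ for $d=2,3,4$ (Theorem~\ref{thm:steady}). Both exponents are attained by mean-field equilibria, of which there are $\Omega(\eps^{-(d-1)})$ (Theorem~\ref{thm:equilibria}). The probability of depth at least $j$ is $\exp(-\Theta((2-1/d)^j))$ for large $j$ (Theorem~\ref{thm:tail}).

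\paragraph{\bf Exploration:} Section~\ref{sec:explore} gives a remedy that needs no additional messages. Random and the piggybacked scheduler each produce polynomial depth, but any fixed proper mixture of them produces logarithmic depth and nearly optimal recovery (Theorem~\ref{thm:explore}).

Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:conclusions} lists what remains open.

\section{Framework}\label{sec:framework}

\subsection{The core model}
There are $n$ servers with independent exponential service times of mean $1$. Jobs arrive in a Poisson process of rate $n\lambda(t)$. Server $i$ holds $Q_i$ jobs, and the scheduler stores an \emph{entry} $R_i$ for it. Fix $d\ge2$ and $p\in[0,1)$. With probability $p$ a job goes to a uniformly random server. Otherwise the scheduler samples $d$ servers uniformly with replacement and picks one with the smallest entry, breaking ties at random. The pure piggybacked scheduler is the case $p=0$.

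A server that receives a job moves from $(Q,R)$ to $(Q+1,Q+1)$. A departure changes only $Q$. The state of a server lies in $S=\{(q,r):0\le q\le r,\ r\ge1\}$, and the system is \emph{empty} when every server is in state $(0,1)$.

We consider two settings. In the \emph{steady state}, $\lambda\equiv1-\eps$. In a \emph{burst}, the system is empty at time $0$, the load is $\hi\ge1+\eps$ during $[0,T)$, and it is $1-\eps$ afterwards. The numbers $\eps,\hi,T$ do not depend on $n$. The \emph{ideal backlog}
\[
B(t)=\Bigl(\int_0^t(\lambda(u)-1)\,du\Bigr)^+
\]
is a lower bound on the average depth under any scheduler as $n\to\infty$.

Throughout, $c$ and $C$ are positive constants that depend only on $d$ and $p$ and may change from line to line. We always assume $\eps\le\eps_0(d,p)$. A statement holds \emph{for subexponential time} if, for every sequence $T_n$ with $\log T_n=o(n)$, with probability tending to $1$ it holds simultaneously for all the stated times $t\le T_n$.

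\subsection{Mean-field paths}
For a pair $(Q,R)$ with law $\mu$ on $S$, put
\[
q_j=P(Q\ge j),\quad s_j=P(R\ge j),\quad z=P(Q=0),\quad m=EQ,\quad U_j=E(Q-j)^+ .
\]
A superscript $n$ indicates that $\mu$ is the empirical distribution $\mu^n$ of the servers. Thus $m^n$ is the average depth. We write $\EE$ for expectation over the randomness of the system.

Let $g(s)=ps+(1-p)s^d$. A job goes to a server with $R\ge j$ with probability $g(s_j)$. Each server with entry $r$ therefore receives jobs at rate
\[
a_r=\lambda\,\frac{g(s_r)-g(s_{r+1})}{s_r-s_{r+1}},
\]
where the quotient is read as a polynomial. Since $a_r/\lambda$ is the average of the increasing function $g'$ over $[s_{r+1},s_r]$, we have, for every event $A$,
\begin{equation}\label{eq:rates}
\lambda g'(s_{r+1})\le a_r\le\lambda g'(s_r)\le\lambda d,\qquad
E[a_R;R\ge j]=\lambda g(s_j),\qquad E[a_R;A]\ge\lambda g(P(A)).
\end{equation}

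A \emph{path} is the law $\mu(t)$ of one server that serves at rate $1$ and receives jobs at rate $a_R$, computed from $\mu(t)$ itself. Its forward equation is Lipschitz in $\ell^1$, so it has a unique solution from every initial law. Put $v_j=E[a_R;Q\ge j]$, the rate at which entries larger than $j$ are written. Then
\begin{equation}\label{eq:ode}
s_{j+1}'=v_j-\lambda g(s_{j+1}),\qquad U_j'=v_j-q_{j+1},\qquad m'=\lambda-1+z .
\end{equation}
Two kinds of path arise. The \emph{burst path} starts empty at time $0$ and has the load of the burst. An \emph{eternal path} is defined for all real $t$, has $\lambda\equiv1-\eps$, and satisfies $\liminf_{t\to-\infty}EQ(t)^2<\infty$. On an eternal path we set $B\equiv0$. We call both kinds \emph{regular}.

\begin{lemma}\label{lem:transfer}
\leavevmode
\begin{enumerate}
\item[(a)] With $\lambda\equiv1-\eps$ the system is positive recurrent. Every sequence $n\to\infty$ has a subsequence along which the stationary $\mu^n$ converges in law to $\mu(0)$, for a stationary random eternal path $\mu$. The expectations of $m^n$ and $q_j^n$ converge as well.
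\item[(b)] In a burst, let $\log T_n=o(n)$. There are events $G_n$ of probability tending to $1$ with the following property. Given outcomes in $G_n$ and times $t_n\le T_n$ for infinitely many $n$, along a subsequence either $t_n\to t<\infty$ and $\mu^n(t_n)\to\mu(t)$ for the burst path $\mu$, or $t_n\to\infty$ and $\mu^n(t_n+u)\to\mu(u)$ for all $u\le0$, for an eternal path $\mu$. The average depths converge as well.
\end{enumerate}
\end{lemma}

The proof is in the Appendix. It uses Section~\ref{sec:baseline}, which concerns paths only.

\section{Baseline: the spread of the queue depths}\label{sec:baseline}

Under Random the average depth is $(1-\eps)/\eps$. With exact counts, $q_j$ tends to $\lambda^{(d^j-1)/(d-1)}$, and the average depth is asymptotic to $\log_d(1/\eps)$~\cite{VDK,M01}. For piggybacked counts we begin by bounding the error in the entries.

\begin{lemma}\label{lem:error}
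On a regular path, $P(R-Q\ge y)\le\eta(y)$ for all $y\ge1$, where $\eta(y)=Cy^{-1/(d-1)}$ if $p=0$ and $\eta(y)=Ce^{-cy}$ if $p>0$.
\end{lemma}
\begin{proof}
Let $w=y/4$. If the server received a job during $[t-w,t]$, or the path began in this interval, then $R(t)-Q(t)$ is at most $1$ plus a Poisson variable of mean $w$. This reaches $y$ with probability at most $Ce^{-cy}$. The probability $b(u)$ of no job during $[t-w,t-w+u]$ satisfies $b'\le-g(b)/2$ by~\eqref{eq:rates}. Solving this inequality bounds $b(w)$ as required.
\end{proof}

We turn this into a bound on the whole distribution of depths. Let $\varphi(x)=(1+x)^{-1/(d-1)}$ if $p=0$, and $\varphi(x)=e^{-x}$ if $p>0$. For a large constant $W$ define
\[
F_0(x)=\begin{cases}\varphi(-x)/2,&x\le0,\\ 1-e^{-x}/2,&x\ge0,\end{cases}
\qquad F(x)=F_0(x/W),\qquad \Psi(x)=\int_x^\infty(1-F(y))\,dy .
\]
The functions $\log F$ and $\log(1-F)$ are $(1/W)$-Lipschitz, and $\Psi(0)=W/2$. Define the height $h(t)\ge0$ of the profile by
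\[
\Psi(-h)=\max\{m,\;B+W/2\}.
\]

\begin{lemma}\label{lem:shape}
There is $W=W(d,p)$ such that on every regular path $U_j(t)\le\Psi(j-h(t))$ for all $t$ and all $j\ge0$.
\end{lemma}
\begin{proof}
Let $\Delta_j=U_j-\Psi(j-h)$ and $\Delta=\sup_j\Delta_j$. We have $\Delta_0\le0$ and $\Delta_j\to0$ as $j\to\infty$. So $\Delta\ge0$, and a positive supremum is attained at some $j\ge1$. Fix such a time and such a $j$, and put $x=j-h$, $f=F(x)$ and $\bar f=1-f$. Below, $o(\cdot)$ refers to $W\to\infty$, uniformly in the path, the time and $j$.

From $\Delta_{j-1}\le\Delta_j$ we get $q_j\le1-F(x-1)$. For an integer $y\ge1$, the inequality $\Delta_{j+2y}\le\Delta_j$ gives
\[
yq_j+yq_{j+y}\ge U_j-U_{j+2y}\ge2y\bigl(1-F(x+2y)\bigr).
\]
Hence
\begin{equation}\label{eq:touch}
1-2F(x+2y)+F(x-1)\le q_{j+y}\le q_j\le1-F(x-1).
\end{equation}
In particular, for each fixed $y$, both $q_j$ and $q_{j+y}$ equal $\bar f+o(f\bar f)$.

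Let $\kappa=(1-p)/4$. We claim that
\begin{equation}\label{eq:claim}
v_j/\lambda\le\bar f-\kappa f\bar f .
\end{equation}
Choose $\sigma\in(0,1/3)$ with $g'(3\sigma)\le1-2\kappa$ and $g'(1-2\sigma)\ge1+2\kappa$. Choose $X\ge1$ with $F_0(-X/2)\le\sigma$ and $1-F_0(X)\le\sigma$. Then choose an integer $y_0$ such that $d\,\eta(y_0)$ is at most $\sigma$ and at most $\kappa\min_{[-X,X]}F_0(1-F_0)$. Lemma~\ref{lem:error} gives $s_{j+y_0}\le q_j+\eta(y_0)$. The event $\{Q\ge j,\ R<j+y_0\}$ has probability at most $q_j-q_{j+y_0}$, so it contributes $o(f\bar f)$ to $v_j/\lambda$. There are three cases.

\emph{Case $x\ge XW$.} Here $s_{j+y_0}\le3\sigma$, so~\eqref{eq:rates} gives $v_j/\lambda\le(1-2\kappa)\bar f+o(\bar f)$.

\emph{Case $|x|<XW$.} Here $v_j/\lambda\le g(s_{j+y_0})+o(f\bar f)\le g(\bar f)+\kappa f\bar f+o(f\bar f)$, and $g(\bar f)\le\bar f-4\kappa f\bar f$.

\emph{Case $x\le-XW$.} Take $y=\lfloor|x|/4\rfloor$. By~\eqref{eq:touch}, $s_{j+y}\ge q_{j+y}\ge1-2\sigma$. The choice of $\varphi$ gives $\eta(y)=o(f)$, so the event $\{Q<j,\ R<j+y\}$ has probability $f-o(f)$. On this event $a_R\ge\lambda(1+2\kappa)$. Since $Ea_R=\lambda$, we get $v_j/\lambda\le\bar f-2\kappa f+o(f)$.

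This proves~\eqref{eq:claim} for large $W$. Next, $m$ and $B$ both have derivative at least $\lambda-1$, so $(1-F(-h))h'\ge\lambda-1$ almost everywhere. As $F(-h)\le\min\{f,1/2\}$, it follows that $h'\ge\lambda-1-2\eps f$. For large $W$ and small $\eps$ we conclude that
\[
\Delta_j'=v_j-q_{j+1}-\bar fh'\le f\bar f\,(-\lambda\kappa+2\eps+o(1))\le-\kappa f\bar f/4 .
\]
The $\Delta_j$ are Lipschitz in time, uniformly in $j$. Thus $\Delta$ is Lipschitz, and at almost every time with $\Delta>0$ its derivative equals that of a maximizing $\Delta_j$. So $\Delta$ is nonincreasing. On the burst path $\Delta(0)=0$, and we are done.

On an eternal path, suppose that $\Delta(t)=\zeta>0$. Before $t$ there are infinitely many disjoint unit intervals on which $EQ^2$ is uniformly bounded. On these intervals $h$ is bounded. So is the maximizing $j$, because $\zeta\le U_j\le EQ^2/j$. Hence $\Delta$ drops by a fixed amount on each of them. This is impossible, because $\Delta\le m$ is bounded on them.
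\end{proof}

We record the consequences that we need. Define
\[
K(x)=\begin{cases}(1+x)^{(d-2)/(d-1)},&p=0,\ d\ge3,\\ \log(2+x),&p=0,\ d=2,\\ 1,&p>0,\end{cases}
\qquad
m^*=\begin{cases}C\eps^{-(d-1)},&p=0,\\ C\log(1/\eps),&p>0.\end{cases}
\]

\begin{lemma}\label{lem:cor}
On a regular path the following hold.
\begin{enumerate}
\item[(a)] If $y\ge0$ and $j\ge m+CK(m)+y$, then $q_j\le Ce^{-cy}$.
\item[(b)] If $m\ge j+CK(j)$, then $q_j>1/4$.
\item[(c)] If $m\ge B+W/2$, then $z\le C\varphi(m/W)$.
\item[(d)] We have $m\le m^*$ at all times on an eternal path, and from some finite time on along the burst path.
\end{enumerate}
\end{lemma}
\begin{proof}
Since $m\ge B$, the quantity $\Psi(-h)=W/2+h-\int_0^hF(-y)\,dy$ lies in $[m,m+W/2]$. This gives $m-W/2\le h\le2m$, and then $h\le m+CK(m)$. Part (a) follows from $q_j\le U_{j-1}\le\Psi(j-1-h)$.

If $q_j\le1/4$, then $m=\sum_{i\ge1}q_i\le j+(h+1-j)^+/4+W/2$. The bound $h\le2m$ gives $m\le2j+C$. The bound $h\le m+CK(m)$ then gives $m<j+CK(j)$. This proves (b).

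In (c) we have $U_0=\Psi(-h)$, so $z=1-U_0+U_1\le F(1-h)\le C\varphi(m/W)$.

By (c), $m'\le-\eps/2$ whenever $\lambda=1-\eps$, $B=0$ and $m\ge m^*$. This proves (d) for the burst path. On an eternal path, $m(t)>m^*$ would force $m\to\infty$ backward in time, contrary to the definition.
\end{proof}

\section{Bursts}\label{sec:bursts}

In this section and the next, $p=0$.

\begin{theorem}\label{thm:burst}
Consider a burst, with $p=0$ and $\eps\le\eps_0(d)$. The following hold for subexponential time.
\begin{enumerate}
\item Let $d\ge3$ and $B(T)\ge1/\eps$, and put $b=\min\{B(T),\,c\,\eps^{-(d-1)}\}$. Then
\[
m^n(t)\ge b-Cb^{(d-2)/(d-1)}\qquad\text{for all }t\ge T.
\]
\item Let $d\ge2$. There is a time $T'$, independent of $n$, such that $m^n(t)\le C\eps^{-(d-1)}$ for all $t\ge T'$.
\end{enumerate}
In particular, if $d\ge3$ and $B(T)\ge\eps^{-(d-1)}$, the average depth is $\Theta(\eps^{-(d-1)})$ from time $T'$ on.
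\end{theorem}

\subsection{Stale entries waste capacity}

\begin{lemma}\label{lem:idle}
Let $k\ge1$ be an integer and $\gamma=(8dk)^{-1/(d-1)}$. Suppose that $\lambda=1-\eps$ on $[t-2k,t]$ and that $s_j(t)\le\gamma$. Then $s_j\le2\gamma$ on this interval, and
\[
z(t)\ge\tfrac14\bigl(s_j(t-2k)-q_{k+1}(t-2k)\bigr).
\]
\end{lemma}
\begin{proof}
By~\eqref{eq:ode}, $s_j'\ge-s_j^d$, and so
\begin{equation}\label{eq:slow}
(s_j^{1-d})'\le d-1\qquad\text{wherever }s_j>0 .
\end{equation}
Hence $s_j^{d-1}\le1/(4dk)$ on the whole interval. It follows that $s_j\le2\gamma$, and that $a_r\le1/(4k)$ for $r\ge j$. A server with $R\ge j$ and $Q\le k$ at time $t-2k$ therefore receives no job until time $t$ with probability at least $e^{-1/2}$. Independently, its service clock rings at least $k$ times with probability at least $1/2$.
\end{proof}

\subsection{The ratchet}\label{sec:ratchet}
Let $d\ge3$, and let $k$ be an integer with $1/\eps\le k\le c_1\eps^{-(d-1)}$. Put
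\[
D=C_1k^{(d-2)/(d-1)},\qquad\delta=9\eps,\qquad\gamma=(8dk)^{-1/(d-1)} .
\]
We choose $C_1$ large, then $c_1$ small, then $\eps_0$ small. This ensures $\eps^{-1/2}\le D\le k/10$, $24\eps k\le D$ and $2\delta\le\gamma\le1/8$. Consider a regular path at times when $\lambda=1-\eps$, and a level $1\le j\le k/2$. We have three facts.
\begin{enumerate}
\item[(i)] \emph{If $m\le j-D$ and $s_j\ge\delta$, then $s_j'\le-s_j^d/2$.} Indeed, Lemma~\ref{lem:cor}(a) gives $v_{j-1}\le dq_{j-1}\le\eps^d$.
\item[(ii)] \emph{If $s_j\le1/4$, then $m\le j+D$ and $q_{k+1}\le\eps$.} This follows from parts (b) and (a) of Lemma~\ref{lem:cor}.
\item[(iii)] \emph{If $s_j(t)\le\gamma$ and $s_j(t-2k)\ge\delta$, then $z(t)\ge2\eps$, so $m'(t)\ge\eps$.} This follows from (ii) and Lemma~\ref{lem:idle}.
\end{enumerate}
Say that level $j$ \emph{locks} at a time when $s_j\ge2\delta$ and $m\ge j-D$. Fact (i) gives one more.
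\begin{enumerate}
\item[(iv)] \emph{If $j$ does not lock during $[t-\delta^{-d},t]$, then $s_j(t)\le2\delta$.}
\end{enumerate}

\begin{lemma}\label{lem:ratchet}
If $j\le k/2$ locks at time $t_0$, then $s_j>\delta$ and $m\ge j-2D$ at all times $t\ge t_0$.
\end{lemma}
\begin{proof}
Let $\tau\le\infty$ be the first time after $t_0$ at which $s_j=\delta$. Consider an excursion of $m$ below $j-D$ that begins at a time $t_1\in[t_0,\tau)$, and follow it until it ends or until $\tau$. By (i), $(s_j^{1-d})'\ge(d-1)/2$ during the excursion. So $s_j\le\gamma$ from time $t_1+24k$ on, and from then on $m$ increases, by (iii). Before that, $m$ falls by at most $24\eps k\le D$. Hence $m\ge j-2D$ up to time $\tau$.

Suppose that $\tau<\infty$, and let $t_2$ be the last time before $\tau$ at which $s_j=2\delta$. By~\eqref{eq:slow}, $\tau-t_2\ge\delta^{1-d}/(2d)$. On $[t_2,\tau]$ we have $\delta\le s_j\le2\delta$. So $m$ stays in $[j-2D,j+D]$ by (ii), while $m'\ge\eps$ on $[t_2+2k,\tau]$ by (iii). Therefore
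\[
\eps^{2-d}\Bigl(\frac{9^{1-d}}{2d}-2c_1\Bigr)\le\eps(\tau-t_2-2k)\le3D\le3C_1c_1^{(d-2)/(d-1)}\eps^{2-d}.
\]
This is false for small $c_1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:burst}]
(1) Take $c=c_1/4$, $k=2\lceil b\rceil$ and $j=\lfloor b-D\rfloor-1$. On the burst path $m(T)\ge B(T)>j+D$. By (ii), level $j$ locks at time $T$.

Let $t_n$ be the first time from $T$ on at which $s^n_j\le\delta$ or $m^n\le j-2D-1$. It suffices to show that $t_n>T_n$ on $G_n$ for all large $n$. If not, apply Lemma~\ref{lem:transfer}(b). By Lemma~\ref{lem:ratchet} the limit cannot lie on the burst path. So it is an eternal path with $s_j\ge\delta$ on $(-\infty,0]$, and with $s_j(0)\le\delta$ or $m(0)<j-2D$. By Lemma~\ref{lem:ratchet} again, $j$ does not lock at any time $t\le0$ on this path. Then (iv) and (iii) give $m'\ge\eps$ on all of $(-\infty,0]$, which is impossible because $m\ge0$.

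(2) Take $T'$ from Lemma~\ref{lem:cor}(d). By Lemma~\ref{lem:transfer}(b), times $t_n\in[T',T_n]$ with $m^n(t_n)\ge m^*+1$ can exist on $G_n$ for only finitely many $n$.
\end{proof}

\paragraph{Significance:} The simulations in~\cite{DRU} single out $d=4$ for its quick recovery, including under a moderate lag. With piggybacked counts, the same choice of $d$ can leave a lasting backlog of order $\eps^{-3}$ per server. The exponent has a simple reading. At depth $m$, a fraction of order $m^{-1/(d-1)}$ of the servers can be neglected for long enough to empty, and draining stops when this fraction uses up the spare capacity $\eps$.

\section{The steady state}\label{sec:steady}

Recall that $\alpha=d(d-1)/(2d-1)$, and put $\beta=2-1/d$.

\subsection{Average depth}

\begin{theorem}\label{thm:steady}
Let $p=0$ and $\eps\le\eps_0(d)$. In the steady state, for all sufficiently large $n$,
\begin{align*}
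c\,\eps^{-\alpha}&\le\EE m^n\le C\eps^{-(d-1)}&&\text{if }d\ge3,\\
c\,\eps^{-2/3}\bigl(\log(1/\eps)\bigr)^{-1/3}&\le\EE m^n\le C\eps^{-1}&&\text{if }d=2 .
\end{align*}
\end{theorem}

The lower bounds rest on the fact that entries of one level keep producing entries of the next.

\begin{lemma}\label{lem:promote}
On an eternal path, for all $j\ge1$, $\gamma\in(0,1]$ and $t_1\le t_2$,
\[
\int_{t_1}^{t_2+1}v_j\,dt\ge c\int_{t_1}^{t_2}\min\{s_j,\gamma\}^{2d-1}\,dt-C\gamma^d .
\]
\end{lemma}
\begin{proof}
Let $w=P(Q=R=j)$ and $y=s_j^{d-1}w$. Since $a_j\ge\lambda s_j^{d-1}$, we have $y\le2v_j$. Also $w'=v_{j-1}-v_j-(1+a_j)w$ and $s_j'\ge-s_j$. Hence
\[
y'\ge s_j^{d-1}v_{j-1}-v_j-2dy\ge s_j^{d-1}v_{j-1}-(4d+1)v_j .
\]
Integrating from $t_1$ to $t$ and averaging over $t\in[t_2,t_2+1]$ gives
\[
\int_{t_1}^{t_2}s_j^{d-1}v_{j-1}\,dt\le(4d+3)\int_{t_1}^{t_2+1}v_j\,dt .
\]
Let $\psi(s)=\min\{s^{d-1},\gamma^{2d-1}s^{-d}\}$, so that $\int_0^1\psi\le2\gamma^d$. The left side above is at least
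\[
\int_{t_1}^{t_2}\psi(s_j)\,(s_j'+\lambda s_j^d)\,dt\ge\lambda\int_{t_1}^{t_2}\min\{s_j,\gamma\}^{2d-1}\,dt-2\gamma^d .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:steady}]
The upper bounds follow from Lemmas~\ref{lem:transfer}(a) and~\ref{lem:cor}(d). We show that on every eternal path $m(t)$ satisfies the stated lower bound for all large $t$. A stationary path then satisfies it at time $0$ almost surely, and Lemma~\ref{lem:transfer}(a) completes the proof. Below, $c_2$ is a small constant.

\emph{The case $d\ge3$.} Use the notation of Section~\ref{sec:ratchet} with $k=\lfloor c_2\eps^{-\alpha}\rfloor$. This is allowed because $1<\alpha<d-1$. Level $1$ locks, since $s_1=1$. Suppose that $j$ locks at some time and that $j+1\le k/2$ never does. By (iv), $s_{j+1}\le2\delta$. So by~\eqref{eq:ode} the long-run averages of $v_j$ are at most $(18\eps)^d+o(1)$.

On the other hand, $m$ is bounded, so the long-run average of $z$ is $\eps$. By Lemma~\ref{lem:ratchet} and (iii), $z\ge2\eps$ at all late times with $s_j\le\gamma$. Hence $s_j>\gamma$ for at least half of the time in the long run. By Lemma~\ref{lem:promote}, the long-run averages of $v_j$ are at least
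\[
c\gamma^{2d-1}\ge ck^{-d/\alpha}\ge c\,c_2^{-d/\alpha}\eps^d .
\]
For small $c_2$ this is a contradiction. So every level up to $k/2$ locks, and eventually $m\ge\lfloor k/2\rfloor-2D\ge k/4$.

\emph{The case $d=2$.} Put $\ell=\log(1/\eps)$ and
\[
k=\lfloor c_2\eps^{-2/3}\ell^{-1/3}\rfloor,\qquad\gamma=1/(16k),\qquad\delta=40\eps,\qquad\bar\delta=e^{11}\delta .
\]
For small $\eps$ we have $\bar\delta\le\gamma$ and $\gamma^2\le\eps$. Let $m(t_0)\le k/2$ and $I=[t_0,t_0+1/\eps]$. We claim that $\int_Iz\ge2$, so that $m$ gains at least $1$ over $I$. Since $m$ loses at most $1$ in any time $1/\eps$, the claim gives $m\ge k/2-2$ eventually.

Suppose that $\int_Iz<2$. Then $|m-m(t_0)|\le2$ on $I$. By Lemma~\ref{lem:cor} there are levels $1\le j_0<j_1\le j_0+C\ell$ such that, throughout $I$,
\[
s_{j_0}>1/4,\qquad v_{j_1-1}\le\eps^2,\qquad q_{k+1}\le\eps .
\]
For $[t-2k,t]\subset I$, Lemma~\ref{lem:idle} gives
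\begin{equation}\label{eq:waste}
s_j(t)\le\gamma\ \text{ and }\ s_j(t-2k)\ge\delta\quad\Longrightarrow\quad z(t)\ge s_j(t-2k)/5\ge8\eps .
\end{equation}

First, no $s_j$ falls from $\bar\delta$ to $\delta$ within $I$. Indeed, $(\log s_j)'\ge-s_j$, so a downward crossing of $[\delta,\bar\delta]$ has $\int s_j\ge11$. By~\eqref{eq:waste} it would give $\int_Iz\ge(11-2k\bar\delta)/5>2$.

Let $\tau_{j_0}=t_0$. Let $\tau_{j+1}$ be the first time from $\tau_j$ on at which $s_{j+1}\ge\bar\delta$, or the end of $I$ if that comes sooner. If $\tau_j<\tau_{j+1}$, then $s_j>\delta$ and $s_{j+1}\le\bar\delta$ between these times. By~\eqref{eq:ode}, the integral of $v_j$ over $[\tau_j,\tau_{j+1}]$ is then at most $\bar\delta+\bar\delta^2/\eps\le C\eps$. By Lemma~\ref{lem:promote}, the times in $[\tau_j,\tau_{j+1}-1]$ with $s_j>\gamma$ have measure at most $C\eps k^3$. All other times in $[\tau_j+2k,\tau_{j+1}-1]$ have $z\ge8\eps$, and such times have measure at most $1/(4\eps)$ in all of $I$. Summing over $j$,
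\[
\tau_{j_1}-t_0\le\frac1{4\eps}+C\ell\,(k+\eps k^3)\le\frac1{2\eps}
\]
for small $c_2$. Hence $s_{j_1}>\delta$ on the second half of $I$. There $s_{j_1}'\le\eps^2-\lambda s_{j_1}^2\le-s_{j_1}^2/2$, which forces $s_{j_1}\le4\eps<\delta$ at the end of $I$. This contradiction proves the claim.
\end{proof}

\subsection{Equilibria}
An \emph{equilibrium} is an eternal path that is constant in time. The next result shows that no argument valid for all stationary mean-field paths can improve either exponent in Theorem~\ref{thm:steady}.

\begin{theorem}\label{thm:equilibria}
Let $p=0$, $d\ge2$ and $\eps\le\eps_0(d)$. For every integer $L$ with
\[
C\eps^{-\alpha}\log(1/\eps)\le L\le c\,\eps^{-(d-1)}
\]
there is an equilibrium with $|m-L|\le CK(L)$. These equilibria are distinct.
\end{theorem}
\begin{proof}
For a sequence $x_1>x_2>\cdots$ tending to $0$, put $\nu_r=x_r^d-x_{r+1}^d$ and $a_r=\nu_r/(x_r-x_{r+1})$. Consider a server that receives jobs at rate $a_R$. Its successive entries form a Markov chain that moves from $r$ to $(r-Z)^++1$, where $P(Z\ge i)=(1+a_r)^{-i}$. The measure $\nu$ is invariant if the flow across every cut balances:
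\begin{equation}\label{eq:cut}
\frac{\nu_ja_j}{1+a_j}=\sum_{r>j}\nu_r(1+a_r)^{-(r-j+1)}\qquad(j\ge1).
\end{equation}
Entry $r$ lasts for mean time $1/a_r$, so the stationary server then has $s_j=x_j/x_1$. Its law is a constant path with load $x_1^{d-1}$. We need a solution with $x_1^{d-1}=1-\eps$.

\emph{Truncation.} Fix a large $N>L$. Set $x_N=w>0$ and $x_r=0$ for $r>N$, and impose~\eqref{eq:cut} for $j<N$. This describes a server that drops jobs arriving at depth $N$. The left side of~\eqref{eq:cut} increases from $0$ to $\infty$ as $x_j$ increases from $x_{j+1}$. So $x_{N-1},\dots,x_1$ are determined in turn. They are continuous in $w$ and tend to $0$ with $w$. Put
\[
\gamma_-=L^{-1/(d-1)},\qquad\gamma_+=(9\log L/L)^{1/(d-1)} .
\]
Since $x_L\ge w$, there is a closed interval of values of $w$ on which $x_L\in[\gamma_-,\gamma_+]$, with $x_L=\gamma_-$ at one end and $x_L=\gamma_+$ at the other. We restrict $w$ to this interval.

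By~\eqref{eq:cut}, $\nu_{r+1}\le a_r(1+a_r)\nu_r$. If $x_j\le1/16$, summing over $r\ge j$ gives $x_{j+1}^d\le2dx_j^{2d-1}$, and therefore
\begin{equation}\label{eq:decay}
x_{j+1}\le2x_j^\beta\le x_j/2 .
\end{equation}
Consequently $x_{L+i}\le2^{-i}$ for $i\ge0$. Also $x_r>1/16$ for $r\le3L/4$, since otherwise $x_L<\gamma_-$.

For $j\le L$, the shifted sequence $(x_r)_{r\ge j}$ solves a truncated system of the same form. Its server has arrival rate $x_j^{d-1}$, drop rate at most $x_N^d/x_j$, and idle probability $I_j/x_j$, where
\[
I_j=\sum_{r\ge j}(x_r-x_{r+1})(1+a_r)^{-(r-j+1)} .
\]
Accepted jobs balance departures, so
\begin{equation}\label{eq:balance}
0\le I_j-x_j(1-x_j^{d-1})\le x_N^d .
\end{equation}

\emph{The end $x_L=\gamma_-$.} Here $a_L\le d/L$. The term $r=L$ gives $I_1\ge e^{-d}\gamma_-/2\ge2\eps$, by the upper bound on $L$. For large $N$, \eqref{eq:balance} gives $x_1^{d-1}<1-\eps$.

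\emph{The end $x_L=\gamma_+$.} Put $y_j=1-x_j^{d-1}$, and suppose that $y_1\ge\eps$. Let $\rho=(1+16^{1-d})^{-1}$, and fix $\theta=\theta(d)>0$ with
\[
16^{d-2}\sum_{i\ge1}(e^{\theta i}-1)\rho^i<1/32 .
\]
Let $j$ maximize $y_je^{-\theta j}$. Then $j\le1+\theta^{-1}\log(1/\eps)\le L/2$. We bound $I_j$ in three parts.

The terms with $r>L$ sum to at most $x_{L+1}\le2(9\log L/L)^{1/\alpha}$. The terms with $3L/4<r\le L$ have $a_r\ge9\log L/L$ and sum to at most $L^{-2}$. By the lower bound on $L$, these two parts total at most $\eps/32\le y_j/32$. For $j\le r\le3L/4$ we have $(1+a_r)^{-1}\le\rho$ and
\[
x_r-x_{r+1}\le16^{d-2}(y_{r+1}-y_j)\le16^{d-2}y_j\,(e^{\theta(r-j+1)}-1),
\]
so these terms total less than $y_j/32$. Thus $I_j<y_j/16\le x_jy_j$, contrary to~\eqref{eq:balance}. Hence $x_1^{d-1}>1-\eps$ at this end.

\emph{The limit.} By continuity some $w$ gives $x_1^{d-1}=1-\eps$. Let $N\to\infty$ along a subsequence on which every $x_r$ converges. The bound $x_{L+i}\le2^{-i}$ lets us pass to the limit in~\eqref{eq:cut}. In the limit $\nu_L>0$ by~\eqref{eq:decay}, and then~\eqref{eq:cut} forces every $\nu_r$ to be positive. We obtain an equilibrium with $m\le ER\le L+C$. By~\eqref{eq:ode} it has $q_L=\lambda s_L^d\ge L^{-2}/2$, so Lemma~\ref{lem:cor}(a) gives $m\ge L-CK(L)$. Finally $x_L\ge\eps>x_{L+1}$, so the equilibrium determines $L$.
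\end{proof}

\subsection{The tail}

\begin{theorem}\label{thm:tail}
Let $p=0$, $d\ge2$ and $\eps\le\eps_0(d)$. There is $A=A(d,\eps)$ such that in the steady state, for all $j\ge1$,
\[
\exp(-A\beta^j)\le\liminf_{n\to\infty}\EE q_j^n\le\limsup_{n\to\infty}\EE q_j^n\le A\exp(-\beta^j/A).
\]
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:transfer}(a) it suffices to treat a stationary eternal path. Taking expectations in~\eqref{eq:ode} gives $\EE q_{j+1}=\EE v_j=\lambda\EE s_{j+1}^d$. Apply Lemma~\ref{lem:promote} with $\gamma=1$ over long intervals, and then Jensen's inequality, to get
\[
\EE s_{j+1}^d\ge c\,\EE s_j^{2d-1}\ge c\,(\EE s_j^d)^\beta .
\]
Since $s_1=1$, the lower bound follows.

For the upper bound, take suprema over all times and all eternal paths. Let $V_j=\sup v_j$ and $H_j=\sum_{i\ge j}V_i$. By Lemma~\ref{lem:cor}(a) and (d), $\sup q_j$ and $V_j$ decay at least exponentially in $j$. The functions $s_{j+1}$ and $q_{j+1}$ are bounded on the whole line and satisfy
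\[
s_{j+1}'\le V_j-s_{j+1}^d/2,\qquad q_{j+1}'\le V_j+\sup q_{j+2}-q_{j+1}.
\]
So $s_{j+1}^d\le2V_j$ and $\sup q_{j+1}\le V_j+\sup q_{j+2}$. Iterating the latter gives $\sup q_{j+1}\le H_j$. Since $v_{j+1}\le ds_{j+1}^{d-1}q_{j+1}$, we obtain $V_{j+1}\le2dV_j^{1-1/d}H_j$. Summing,
\[
H_{j+1}\le2dH_j\sum_{i\ge j}V_i^{1-1/d}\le H_j/2
\]
for large $j$. For such $j$ it follows that $H_{j+1}\le2d\sum_{i\ge j}H_i^\beta\le4dH_j^\beta$, and iteration gives the upper bound.
\end{proof}

\paragraph{Significance:} Double exponential decay is the property that~\cite{DRU} follows from one variant of the model to the next. It survives piggybacking, but Theorem~\ref{thm:steady} shows that it can begin so late that Random has the smaller average depth. By Theorem~\ref{thm:equilibria}, the load does not even determine the order of magnitude of the depth at a mean-field fixed point.

\section{Exploration}\label{sec:explore}

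\begin{theorem}\label{thm:explore}
Let $0<p<1$, $d\ge2$ and $\eps\le\eps_0(d,p)$.
\begin{enumerate}
\item In the steady state, $c\log(1/\eps)\le\EE m^n\le C\log(1/\eps)$ for all sufficiently large $n$.
\item In a burst, for subexponential time, $m^n(t)\le B(t)+C\log(1/\eps)$ for all $t\ge0$. The constant $C$ does not depend on the length or the height of the burst.
\end{enumerate}
\end{theorem}
\begin{proof}
(1) The upper bound follows from Lemmas~\ref{lem:transfer}(a) and~\ref{lem:cor}(d). Let $\pi_j$ be the stationary probability that a given server has depth $j$. Then $\pi_0=\eps$. No server receives jobs at a rate above $d$, so $\pi_{j+1}\le d\pi_j$. Hence the depth is at most $j$ with probability at most $\eps d^{j+1}$, which gives the lower bound.

(2) By Lemma~\ref{lem:cor}(c) there is $b=C\log(1/\eps)$ such that on the burst path $z\le\eps^2e^{-B/W}$ whenever $m-B\ge b$. At such times $(m-B)'=z$ while $B>0$, and $(m-B)'=z-\eps<0$ once $B$ has returned to $0$. The function $B$ rises once and falls once, at speed at least $\eps$. So an excursion of $m-B$ above $b$ gains at most
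\[
\int_{\{B>0\}}\eps^2e^{-B(t)/W}\,dt\le2W\eps\le1 .
\]
Thus $m\le B+b+1$ on the burst path. On eternal paths $m\le m^*$. Lemma~\ref{lem:transfer}(b) completes the proof.
\end{proof}

\paragraph{Significance:} The randomly placed jobs refresh every entry at rate at least $p\lambda$. This replaces the power law in Lemma~\ref{lem:error} by an exponential. Without sending a single probe, the scheduler then reaches the same order of average depth as $d$-way allocation with exact counts.

\section{Related work}\label{sec:related}

\subsection{Exact counts}
Azar et al.~\cite{ABKU} analyzed static balanced allocation, and Berenbrink et al.~\cite{BCSV} treated the heavily loaded case. The queueing version and its mean-field equilibrium are due to Vvedenskaya et al.~\cite{VDK} and Mitzenmacher~\cite{M01}. Luczak and McDiarmid~\cite{LM} proved rapid mixing from initial states with short queues. Berenbrink et al.~\cite{BFKN} allow random deletions and a time-varying insertion rate, and Diwan et al.~\cite{DRU} build on this to study recovery from bursts. Our burst setting and ideal backlog follow~\cite{DRU}. For $d=2$, the mixed rule of Section~\ref{sec:explore} is the known $(1+\beta)$-choice rule~\cite{PTW}, applied here to stored counts.

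\subsection{Stale and noisy counts}
Mitzenmacher~\cite{M00} and Dahlin~\cite{Dahlin} showed that old information causes herding, so that more choices can hurt. Los and Sauerwald~\cite{LS} bound the effect of delays and noisy comparisons in the static setting. The failure proved here has a different cause. Our scheduler never underestimates a queue, so it does not herd onto servers that only look short. It loses capacity by neglecting servers that only look long.

\subsection{Schedulers with a table}
The closest theoretical work also keeps one entry per server. Anselmi and Dufour~\cite{AD} refresh $d$ random entries for each job and obtain a unique fluid fixed point with logarithmic depths. We use their description of a server by its depth and its entry. Van der Boor et al.~\cite{BBL} study sparse updates from the servers, and Vargaftik et al.~\cite{VKO} prove stability when the expected error of the entries is bounded.

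Zhou et al.~\cite{ZSW} include $d$-way choice among stored entries in their framework. They prove heavy-traffic optimality for fixed $n$ when every entry is refreshed with probability bounded below. We take the limits in the other order, and for $p=0$ our guaranteed refresh rate $\lambda n^{-(d-1)}$ vanishes. Practitioners know that old reports are hazardous, and deployed balancers let them decay or expire~\cite{Dropbox,Prequal}. We are not aware of earlier results on the exponents, the ratchet or the multiple equilibria found here.

\section{Conclusions}\label{sec:conclusions}
In a large system near capacity, a scheduler that relies only on piggybacked counts has average depth polynomial in $1/\eps$. For $d\ge3$ it is worse than Random, and a large burst leaves a lasting backlog of order $\eps^{-(d-1)}$. A fixed amount of exploration removes both defects.

Three questions remain open. We have not determined which exponent in $[\alpha,d-1]$ the stationary finite system selects. We have not proved a ratchet for $d=2$, although equilibria of depth $\Theta(1/\eps)$ exist there. Finally, our proofs do not cover several schedulers with separate tables.

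\begin{thebibliography}{99}
\bibitem{AD} J. Anselmi and F. Dufour. Power-of-$d$-choices with memory: fluid limit and optimality. \emph{Math. Oper. Res.}, 2020. arXiv:1802.06566.
\bibitem{ABKU} Y. Azar, A. Broder, A. Karlin and E. Upfal. Balanced allocations. \emph{SIAM J. Comput.} 29, 1999.
\bibitem{BCSV} P. Berenbrink, A. Czumaj, A. Steger and B. V\"ocking. Balanced allocations: the heavily loaded case. \emph{SIAM J. Comput.} 35, 2006.
\bibitem{BFKN} P. Berenbrink, T. Friedetzky, P. Kling and L. Nagel. Balls and bins and the infinite process with random deletions. arXiv:2510.14798, 2025.
\bibitem{BBL} M. van der Boor, S. Borst and J. van Leeuwaarden. Hyper-scalable JSQ with sparse feedback. arXiv:1903.02337, 2019.
\bibitem{Dahlin} M. Dahlin. Interpreting stale load information. \emph{IEEE Trans. Parallel Distrib. Syst.} 11, 2000.
\bibitem{DRU} A. Diwan, P. Raghavan and E. Upfal. Balanced allocation: considerations from large scale service environments. arXiv:2601.10874, 2026.
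\bibitem{LS} D. Los and T. Sauerwald. Balanced allocations with the choice of noise. arXiv:2206.07503, 2022.
\bibitem{LM} M. Luczak and C. McDiarmid. On the maximum queue length in the supermarket model. \emph{Ann. Probab.} 34, 2006.
\bibitem{MT} S. Meyn and R. Tweedie. Stability of Markovian processes III: Foster--Lyapunov criteria for continuous-time processes. \emph{Adv. Appl. Probab.} 25, 1993.
\bibitem{M00} M. Mitzenmacher. How useful is old information? \emph{IEEE Trans. Parallel Distrib. Syst.} 11, 2000.
\bibitem{M01} M. Mitzenmacher. The power of two choices in randomized load balancing. \emph{IEEE Trans. Parallel Distrib. Syst.} 12, 2001.
\bibitem{PTW} Y. Peres, K. Talwar and U. Wieder. Graphical balanced allocations and the $(1+\beta)$-choice process. \emph{Random Structures Algorithms} 47, 2015.
\bibitem{VKO} S. Vargaftik, I. Keslassy and A. Orda. LSQ: load balancing in large-scale heterogeneous systems with multiple dispatchers. arXiv:2003.02368, 2020.
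\bibitem{VDK} N. Vvedenskaya, R. Dobrushin and F. Karpelevich. Queueing system with selection of the shortest of two queues: an asymptotic approach. \emph{Probl. Inf. Transm.} 32, 1996.
\bibitem{Prequal} B. Wydrowski, R. Kleinberg, S. Rumble and A. Archer. Load is not what you should balance: introducing Prequal. \emph{NSDI}, 2024.
\bibitem{Dropbox} H. Yuan, Y.-S. Tai and D. Kopytkov. Enhancing Bandaid load balancing at Dropbox by leveraging real-time backend server load information. Dropbox technical blog, 2019.
\bibitem{ZSW} X. Zhou, N. Shroff and A. Wierman. Asymptotically optimal load balancing in large-scale heterogeneous systems with multiple dispatchers. arXiv:2002.08908, 2020.
\end{thebibliography}

\appendix
\section{Appendix: proof of Lemma~\ref{lem:transfer}}

Each coordinate of $\mu^n$ has exactly the drift given by the forward equation of a path. Its martingale part has jumps of size at most $1/n$, occurring at total rate $O(n)$. Over a unit of time, this martingale therefore varies by more than a given constant with probability $e^{-\Omega(n)}$.

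\subsection*{Part (a)}
We first bound the second moment uniformly in $n$. Here $P$ and $E$ refer to the empirical distribution, and $\mathcal L$ is the generator. For constants $H$ and $y$ put
\[
m_2=EQ^2,\qquad b=P(R-Q\ge y),\qquad Y=E\min\{(R-Q)/y,1\},\qquad V=EQ^3+Hm_2Y .
\]
Let $(\tilde Q,\tilde R)$ be an independent copy of $(Q,R)$. If $R<\tilde R$ and $\tilde R-\tilde Q<y$, then $\tilde Q>Q-y$. Since $a_r$ is nonincreasing in $r$, it follows that
\[
E[(a_R-\lambda)Q^2]=E\bigl[(a_R-a_{\tilde R})(Q^2-\tilde Q^2);R<\tilde R\bigr]\le d(2ym+bm_2).
\]
Hence $\mathcal L(EQ^3)\le(3db-3\eps)m_2+C(1+y)(1+m)$. Also $\mathcal Lm_2\le C(1+m)$, and $\mathcal LY\le1/y-\lambda g(b)$ by~\eqref{eq:rates}. At each jump the product of the changes in $m_2$ and $Y$ is nonpositive. Choose $H$ so that $3db-H\lambda g(b)\le\eps$ for all $b\in[0,1]$, and take $y=H/\eps$. Then
\[
\mathcal LV\le-\eps m_2+C'(1+m)\le-\eps m_2/2+C'',
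\]
with $C'$ and $C''$ independent of $n$.

In every state, each server receives jobs at rate at least $\lambda ng(1/n)>0$. So the chain is irreducible. From any set on which $m_2$ is bounded, it is empty at time $1$ with probability bounded below (for fixed $n$). Such sets are thus petite, and $V$ is bounded on them. The Foster--Lyapunov criterion~\cite{MT} now gives positive recurrence and $\EE m_2\le2C''/\eps$.

In the steady state, $\lambda\EE g(s^n_{j+1})=\EE v^n_j=\EE q^n_{j+1}$, which tends to $0$ as $j\to\infty$, uniformly in $n$. So the laws of $\mu^n$ are tight. Over a bounded time interval an entry grows by at most the number of jobs its server receives, so no mass escapes, and the martingales vanish. Every subsequential limit is therefore a stationary path, which we extend to all real times. By Fatou's lemma it has $\EE m_2<\infty$, and hence $\liminf_{t\to-\infty}m_2(t)<\infty$ almost surely. The uniform second moment bound gives convergence of $\EE m^n$.

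\subsection*{Part (b)}
Let $\rho=(1+p)/2$, and choose $\sigma>0$ with $g'(\sigma)\le\rho$. By Lemma~\ref{lem:cor}, $m$ is uniformly bounded over the given burst path and all eternal paths, and so $\sup q_j\to0$ over these paths. For $j\ge1$, the inequality
\begin{equation}\label{eq:tight}
s_{j+1}'\le\lambda\bigl(dq_j-g(s_{j+1})\bigr)
\end{equation}
gives $g(s_{j+1})\le d\sup q_j$. So we can fix $J$ such that $s_J\le\sigma/2$ at all times on all these paths.

Let $\tau_n$ be the first time at which $s^n_J>\sigma$. Until then, a server with $Q_i\ge J$ receives jobs at rate at most $d\hi$ during the burst and at most $\rho<1$ afterwards. So up to time $\tau_n$ we can couple so that $(Q_i-J)^+\le X_i$. Here the $X_i$ are independent birth and death chains started at $0$, with these birth rates and death rate $1$. They have an exponential moment that is bounded uniformly in time. In particular $\EE(X_i(t)-y)^+\le C'e^{-cy}$, where $C'$ may depend on the burst.

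Consider the following countable family of requirements.
\begin{enumerate}
\item For each integer $y\ge0$: $\frac1n\sum_i(X_i(t)-y)^+\le2C'e^{-cy}$ for all $t\le T_n$.
\item For each coordinate of $\mu^n$ and each integer $i\ge1$: its martingale varies by at most $1/i$ on every interval of length at most $1$ in $[0,T_n]$.
\end{enumerate}
Each requirement fails with probability at most $(1+T_n)e^{-\Omega(n)}\to0$. For the first kind, apply Chernoff bounds on a fine grid of times and to the number of jumps between grid points. Let $G_n$ be the event that the first $N_n$ requirements hold, where $N_n\to\infty$ slowly enough that the probability of $G_n$ tends to $1$.

Take outcomes in $G_n$ and times $t_n\le\min\{T_n,\tau_n\}$. The drifts are bounded. So by (2), along a subsequence the trajectories up to time $t_n$ converge coordinatewise and locally uniformly, after a shift by $t_n$ if $t_n\to\infty$. By (1), the limiting depths have uniformly exponential tails and the average depths converge. Inequality~\eqref{eq:tight} passes to the limit and shows that no mass escapes to $R=\infty$. The convergence is thus in $\ell^1$, and the limit solves the forward equation. Continued forward in time, it is the burst path or an eternal path.

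If $\tau_n\le T_n$ held on an outcome in $G_n$ for infinitely many $n$, then taking $t_n=\tau_n$ would produce such a path with $s_J\ge\sigma$. This contradicts the choice of $J$. Hence $\tau_n>T_n$ on $G_n$ for all large $n$, and the previous paragraph applies to all $t_n\le T_n$. \qed

\end{document}
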